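# A Levenberg-Marquardt Algorithm Attains the Best Dimension-Free Approximation Ratio for Data Assimilation with a Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational data assimilation minimizes the norm of $F(x)=(x-x_b,\,H(x)-y)$ over $\mathbb R^n$. Suppose that $H'$ is $L$-Lipschitz, let $\bar f$ be the globally least residual, and put $\theta=L\bar f$. We start the Levenberg-Marquardt algorithm of Bergou, Diouane and Kungurtsev at $x_b$, with safeguard $\mu_{\min}\ge L^2$. Its limiting residual is then at most $\alpha(\theta)\bar f$, where $\alpha(\theta)=1$ for $\theta\le1$ and $\alpha(\theta)=\frac12(\theta+1/\theta)$ otherwise. This holds for exact, Cauchy and truncated conjugate gradient steps. The ratio is optimal: any smaller one costs every randomized black-box algorithm a number of evaluations exponential in $n$, even on smooth problems with one observation and exactly one stationary point. We also bound the cost of better ratios from both sides, and show that damping proportional to $\|F\|^\delta$, with $\delta<1$ and fixed algorithmic constants, loses a power of $\theta$.

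## 1 Introduction

We study how close an algorithm can get to the least residual of the nonlinear least squares problem

$$
\min_{x\in\mathbb R^n} f(x):=\tfrac12\|F(x)\|^2,\qquad F(x)=\begin{pmatrix}x-x_b\\ H(x)-y\end{pmatrix}. \tag{1}
$$

Here $x_b$ is a background state, $y$ is a vector of observations and $H$ is an observation operator. After scaling, (1) covers variational data assimilation and quadratic Tikhonov regularization. We write $\bar f=\min_x\|F(x)\|$.

The Levenberg-Marquardt (LM) method [2, 3] is a standard solver for (1). Bergou, Diouane and Kungurtsev [1] analyzed a variant with damping $\mu_j\|F(x_j)\|^2$, and (1) is their model problem with a nonzero residual [1, Example 4.1]. Assuming a common residual value at the stationary points, they bound the number of iterations until

$$
\|\nabla f(x_j)\|<\epsilon\qquad\text{or}\qquad \|F(x_j)\|<\max\{\epsilon,(1+\epsilon)\bar f\}. \tag{2}
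$$

For $\bar f>0$ the bound is $\tilde{\mathcal O}(\epsilon^{-2})$, independently of $n$. They also give a local linear rate when $\bar f$ is small enough. Only the second test in (2) says that the fit is nearly the best possible. We ask for which $\epsilon$ and $\bar f$ that test can be met by itself.

Existing results do not settle this. Globalized Gauss-Newton methods for (1) are known to approach stationarity [6]. Global minimization of Tikhonov functionals has been established under smallness conditions on the residual or on a source element [7, 8]. Sharp lower bounds are known for stationarity [9], and for Gauss-Newton-type methods under Polyak-Łojasiewicz or convexity conditions [10]. Global minimization of general smooth functions has exponential cost at sufficiently high accuracy [11, 12, 13], but those bounds do not locate the accuracy at which (1) becomes hard.

We locate that accuracy exactly. Let $H'$ be $L$-Lipschitz, let $\theta=L\bar f$, and define

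$$
\alpha(\theta):=\begin{cases}1,&\theta\le 1,\\ \frac12\left(\theta+\frac1\theta\right),&\theta\ge1,\end{cases}
\qquad K:=\frac{\alpha(\theta)-1}{\epsilon}. \tag{3}
$$

Our results are the following.

(a) Started at $x_b$ with $\mu_{\min}\ge L^2$, the algorithm of [1] attains the ratio $\alpha(\theta)$ in the limit, however early its inner conjugate gradient iterations are truncated (Theorem 3.1).

(b) If $1+\epsilon<\alpha(\theta)$, the ratio $1+\epsilon$ costs every algorithm exponentially many evaluations in $n$ (Theorem 4.1). The hard problems have a single stationary point, and they satisfy the smoothness, boundedness and error bound assumptions of [1].

(c) For $K>1$, the cost lies between $\max\{K^{3/8},K/24\}^{(n-1)/2}$ and $K^{(n-1)/2}$ times a polynomial in $n$ and $\theta/\epsilon$ (Theorem 5.1).

(d) With damping $\mu_j\|F(x_j)\|^\delta$, $0\le\delta<1$, fixed constants, exact steps and $L=1$, the worst limiting residual has order $\theta^{4/(1+\delta)}$ as $\theta\to\infty$ (Theorem 3.2). The optimal order is $\theta^2$.

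The main content lies in the range $\theta>1$, where we know of no earlier sharp guarantee. Table 1 compares the results.

**Table 1.** Guarantees on the globally least value.

| | [1] | [7, 8] | [11, 12, 13] | **This work** |
|---|---|---|---|---|
| Problems | Least squares | Tikhonov | Smooth | (1), Lipschitz Jacobian |
| Goal | Either test in (2) | Global minimum | Additive error | Ratio to $\bar f$ |
| Smallness condition | For the local rate | Yes | No | No |
| Lower bound | No | No | Exponential | Exponential, exact threshold |

Section 2 recalls the algorithm and proves an inequality for its inexact steps. Section 3 bounds the residual that it reaches. Section 4 constructs the hard problems, and Section 5 gives the evaluation complexity on both sides of the threshold. Section 6 concludes.

## 2 The Levenberg-Marquardt Algorithm and Its Steps

We translate so that $x_b=0$ and write $G=H-y$. Thus $F(x)=(x,G(x))$, and the Jacobian $J$ of $F$ satisfies $J^\top J=I+G'^\top G'\succeq I$. Norms are Euclidean or spectral. Since $\|F(x)\|\ge\|x\|$, the level sets of $f$ are compact. We fix a global minimizer $z$ and set

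$$
d:=\|z\|,\qquad q:=\|G(z)\|,\qquad\text{so that}\quad d^2+q^2=\bar f^2 .
$$

**Assumption 2.1.** The map $G$ is differentiable, and $G'$ is $L$-Lipschitz on $\mathbb R^n$ with $L>0$.

This assumption gives

$$
\|F(x+s)-F(x)-J(x)s\|=\|G(x+s)-G(x)-G'(x)s\|\le \tfrac L2\|s\|^2. \tag{4}
$$

Our upper bounds use the next assumption only for one iteration count.

**Assumption 2.2.** One has $\|J(x)\|\le\kappa_J$ for all $x$.

With $F_j=F(x_j)$ and $J_j=J(x_j)$, the LM model at $x_j$ is

$$
m_j(s):=\tfrac12\|F_j+J_js\|^2+\tfrac12\gamma_j\|s\|^2 .
$$

A *Krylov step* is the minimizer of $m_j$ over $\operatorname{span}\{g,Pg,\dots,P^{k-1}g\}$ for some $k\ge1$, where $g=\nabla f(x_j)$ and $P=J_j^\top J_j+\gamma_jI$. This covers the three steps of [1]: the Cauchy step, the iterates of the unpreconditioned conjugate gradient method (CG) started at zero, and the exact step.

**Algorithm 1.** Fix $\delta\ge0$, $\eta\in\,]0,1[$, $\lambda>1$ and $\mu_0\ge\mu_{\min}>0$. Set $x_0=0$ and $\bar\mu=\mu_0$. For $j=0,1,\dots$:

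1. Set $\gamma_j=\mu_j\|F_j\|^\delta$ and compute a Krylov step $s_j$.
2. Set $\rho_j=\big(f(x_j)-f(x_j+s_j)\big)/\big(m_j(0)-m_j(s_j)\big)$.
3. If $\rho_j\ge\eta$, the iteration is *successful*. Set $x_{j+1}=x_j+s_j$, choose $\mu_{j+1}\in[\max\{\mu_{\min},\bar\mu/\lambda\},\bar\mu]$, and then set $\bar\mu=\mu_j$.
4. Otherwise set $x_{j+1}=x_j$ and $\mu_{j+1}=\lambda\mu_j$.

The algorithm of [1] is the case $\delta=2$. Damping by powers of the residual comes from [4, 5]. If $\nabla f(x_j)=0$, we put $s_j=0$ and $\rho_j=1$. When analyzing Algorithm 1 we assume $\bar f>0$, since otherwise $x_0$ is already a solution.

The first lemma controls the distance from a Krylov step to an arbitrary point. For exact steps it is the usual three-point inequality. For truncated steps it is related to the monotonicity of the Euclidean error of CG [14].

**Lemma 2.1.** *For every Krylov step $s_j$ there is $\tau_j\ge 1/(\|J_j\|^2+\gamma_j)$ such that, for all $e\in\mathbb R^n$,*

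$$
\|e-s_j\|^2-\|e\|^2\le\tau_j\left(2m_j(e)-(1+\gamma_j)\|e\|^2-2m_j(s_j)\right). \tag{5}
$$

*For the exact step one may take $\tau_j=1/(1+\gamma_j)$.*

**Proof.** Drop the index $j$, and set $\beta=1+\gamma$ and $C=P-\beta I\succeq0$. For the exact step, $2m(e)-2m(s)=(e-s)^\top P(e-s)\ge\beta\|e-s\|^2$. This proves the last claim and covers the case $g=0$.

Now let the Krylov space $\mathcal K$ have dimension $k\ge1$. Let $T$ be the compression of $P$ to $\mathcal K$, with eigenvalues $t_1,\dots,t_k\in[\beta,\|P\|]$. Then $Ts=-g$. Define the polynomials

$$
p(t)=\prod_{i=1}^k(1-t/t_i),\qquad p_1(t)=\frac{1-p(t)}{t}.
$$

We have $p_1(T)=T^{-1}$, and $T^ig=P^ig$ for $i<k$. Hence $s=-p_1(P)g$. Choose $\tau=p_1(\beta)$. Since $0\le p(\beta)\le1-\beta/t_i$ for each $i$,

$$
1/t_i\le\tau\le1/\beta\qquad(i=1,\dots,k). \tag{6}
$$

The polynomial $\tau-p_1(t)$ is divisible by $t-\beta$, so $s+\tau g=Cv$ for some $v\in\mathcal K$. Using $2m(s)=2m(0)+g^\top s$, the right side of (5) minus its left side equals

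$$
\tau e^\top Ce+(s+\tau g)^\top(2e-s)=\tfrac1\tau(\tau e+v)^\top C(\tau e+v)-\tfrac1\tau v^\top C(v+\tau s).
$$

It remains to show that $v^\top C(v+\tau s)\le0$. In $\mathcal K$ we have $(T-\beta I)v=(I-\tau T)s$, and hence $(T-\beta I)(v+\tau s)=(1-\tau\beta)s$. Therefore

$$
v^\top C(v+\tau s)=(1-\tau\beta)\,v^\top s .
$$

This vanishes if $\tau\beta=1$. Otherwise $p(\beta)>0$, so every $t_i$ exceeds $\beta$, and $v=(T-\beta I)^{-1}(I-\tau T)s$. This operator is negative semidefinite by (6), so $v^\top s\le0$. ∎

The second lemma converts a model value into a residual. Its last assertion is the known majorization property behind Nesterov's method of three squares; see [10, Lemma 2] and [15].

**Lemma 2.2.** *Let Assumption 2.1 hold. If $w>0$ and $2m_j(s)\le w^2$, then*

$$
\|F(x_j+s)\|\le\max\{w,\;Lw^2/\gamma_j\}.
$$

*In particular, if $\gamma_j\ge L\|F_j\|$ in Algorithm 1, then $f(x_j+s_j)\le m_j(s_j)$ and the iteration is successful.*

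**Proof.** By (4) and the concavity of the square root,

$$
\|F(x_j+s)\|\le\sqrt{w^2-\gamma_j\|s\|^2}+\tfrac L2\|s\|^2\le w+\tfrac12(L-\gamma_j/w)\|s\|^2 .
$$

The first claim follows because $\|s\|^2\le w^2/\gamma_j$. For the second, take $w=\sqrt{2m_j(s_j)}\le\|F_j\|$. ∎

## 3 Worst-Case Residual and Iteration Complexity

We show that each accepted step moves toward $z$ until the model value falls below a certain level. That level is described by the convex function

$$
\Psi(t):=d^2-t+\left(q+\tfrac L2t\right)^2=\bar f^2+(Lq-1)t+\tfrac14L^2t^2 .
$$

**Proposition 3.1.** *Let Assumption 2.1 hold. Let $x_{j+1}=x_j+s_j$, $0\le j<k$, be Krylov steps from an arbitrary point $x_0$ with arbitrary $\gamma_j>0$. Let $c>c_0\ge0$. Suppose that $\Psi\le c_0^2$ on $[0,\|x_0-z\|^2]$, and that $2m_j(s_j)\ge c^2$ for all $j<k$. Then*

$$
\sum_{j<k}\tau_j\le\frac{\|x_0-z\|^2}{c^2-c_0^2}.
$$

**Proof.** Put $D_j=\|x_j-z\|$. The first block of $F$ is linear, so (4) gives

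$$
2m_j(z-x_j)\le d^2+\left(q+\tfrac L2D_j^2\right)^2+\gamma_jD_j^2 .
$$

Lemma 2.1 with $e=z-x_j$ then yields

$$
D_{j+1}^2\le D_j^2+\tau_j\left(\Psi(D_j^2)-2m_j(s_j)\right). \tag{7}
$$

By induction, $D_j\le D_0$ and $D_{j+1}^2\le D_j^2-\tau_j(c^2-c_0^2)$. Summing proves the claim. ∎

**Lemma 3.1.** *With $\theta=L\bar f$, one has $\Psi\le\alpha(\theta)^2\bar f^2$ on $[0,d^2]$.*

**Proof.** By convexity it suffices to check the endpoints. We have $\Psi(0)=\bar f^2$ and $\sqrt{\Psi(d^2)}=q+\frac L2(\bar f^2-q^2)$. Over $q\in[0,\bar f]$, the last expression is largest at $q=\min\{\bar f,1/L\}$, where it equals $\alpha(\theta)\bar f$. ∎

The residuals of Algorithm 1 are nonincreasing. We denote their limit by $r_\infty$.

**Theorem 3.1.** *Let Assumption 2.1 hold, and set $\theta=L\bar f$ and $c_0=\alpha(\theta)\bar f$. Algorithm 1 has the following properties.*

*(i) For every $\delta\ge0$ and every choice of the other constants,*

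$$
r_\infty\le\max\left\{c_0,\ \left(Lc_0^2/\mu_{\min}\right)^{1/(1+\delta)}\right\}.
$$

*(ii) If $\delta=2$ and $\mu_{\min}\ge L^2$, then $r_\infty\le\alpha(\theta)\bar f$.*

*(iii) Suppose that $\delta=2$, that Assumption 2.2 holds, that $1+\epsilon>\alpha(\theta)$, and that $\mu_{\min}\ge L/((1+\epsilon)\bar f)$. Then $\|F_j\|<(1+\epsilon)\bar f$ for some*

$$
j\le1+\frac{\kappa_J^2(1+\mu_0\bar f^2)}{(1+\epsilon)^2-\alpha(\theta)^2}.
$$

When $\theta\ge1$, the condition on $\mu_{\min}$ in (iii) follows from $\mu_{\min}\ge L^2$.

**Proof.** (i) By Lemma 2.2, an iteration is successful whenever $\mu_j\ge\mu_*:=L\|F_0\|/\bar f^\delta$. Hence infinitely many iterations are successful, and $\mu_j\le\max\{\mu_0,\lambda\mu_*\}$ for all $j$. The iterates stay in a compact level set, so the $\tau_j$ are bounded away from zero.

Let $c>c_0$. Apply Proposition 3.1 to the successful steps, using Lemma 3.1 and $\|x_0-z\|=d$. Some successful step must have $2m_j(s_j)<c^2$. Since $\gamma_j\ge\mu_{\min}r_\infty^\delta$, Lemma 2.2 gives

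$$
r_\infty\le\|F_{j+1}\|\le\max\left\{c,\ Lc^2/(\mu_{\min}r_\infty^\delta)\right\}.
$$

Rearrange and let $c\downarrow c_0$.

(ii) If $\theta\ge1$, then $Lc_0\ge1$, so $Lc_0^2/\mu_{\min}\le c_0^3$ and (i) gives the claim.

If $\theta<1$, then (i) gives $r_\infty<1/L$. A Krylov step achieves at least the Cauchy decrease. Each successful iteration therefore lowers $f$ by at least $\eta\|\nabla f(x_j)\|^2/(2\|J_j\|^2+2\gamma_j)$. It follows that the iterates accumulate at a stationary point $x$ with $\|F(x)\|=r_\infty$. By stationarity and (4),

$$
\begin{aligned}
2f(z)-2f(x)&=\|F(z)-F(x)\|^2+2F(x)^\top\big(F(z)-F(x)-J(x)(z-x)\big)\\
&\ge(1-Lr_\infty)\|z-x\|^2 .
\end{aligned}
$$

Thus $x=z$ and $r_\infty=\bar f$.

(iii) Set $c=(1+\epsilon)\bar f$, and suppose that $\|F_k\|\ge c$. For $j<k$ we have $\gamma_j\ge\mu_{\min}c\|F_j\|\ge L\|F_j\|$. By Lemma 2.2 these iterations are successful, and $2m_j(s_j)\ge\|F_{j+1}\|^2\ge c^2$. In particular, $\mu_j\le\mu_0$. Moreover,

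$$
\|F_0\|=\|G(0)\|\le q+d\sqrt{\kappa_J^2-1}\le\kappa_J\bar f,
$$

so $1/\tau_j\le\kappa_J^2(1+\mu_0\bar f^2)$. Proposition 3.1 and $d\le\bar f$ now bound $k$ by the fraction in the statement. ∎

The same argument gives a linear rate from the first iteration when $\theta<1$, $\delta=2$ and $\mu_{\min}\ge L/\bar f$. In that case every iteration is successful and $2m_j(s_j)\ge\bar f^2$. The proof of Lemma 3.1 shows that $Lq+L^2d^2/4\le\theta$. Hence (7) gives $D_{j+1}^2\le(1-\tau_j(1-\theta))D_j^2$.

For $\delta>1$, part (i) shows that any fixed constants give the ratio $\alpha(\theta)$ once $\bar f$ is large enough. For $\delta<1$, the larger bound in (i) is attained in order.

**Theorem 3.2.** *Fix $0\le\delta<1$ and the other constants of Algorithm 1, and use exact steps. As $\theta\to\infty$, the supremum of $r_\infty$ over problems (1) with $L=1$ and $\bar f\le\theta$ is $\Theta(\theta^{4/(1+\delta)})$. The lower bound holds already for $n=2$.*

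**Proof.** The upper bound follows from Theorem 3.1(i).

For the lower bound, set $b=\theta^2/4$, and define $R>0$ by $4\sqrt{1-\eta}\,R(1+\mu_0R^\delta)=b^2$. Put $a=\sqrt{1+\mu_0R^\delta}$ and $\xi=b/(2a)$. Then

$$
\xi^2=\sqrt{1-\eta}\,R=\Theta(\theta^{4/(1+\delta)}),\qquad a/\xi\to0,\qquad b/\xi^2\to0 .
$$

Fix two smooth functions on $\mathbb R$. The first, $k_0$, satisfies $|k_0''|\le1$, equals $t^2/2$ for $|t|\le1/4$, and equals a constant $\kappa\in\,]0,1/2[$ for $|t|\ge3/4$. The second, $k_1$, is supported in $[3/4,5/4]$ and equals $t-1$ near $1$. Define

$$
h(t)=b-at-\xi^2k_0(t/\xi)-\varsigma\xi^2k_1(t/\xi),\qquad
G(u,v)=\left(h(u),\ \sqrt{R^2-b^2}\,(v-1)\right).
$$

The value $h(\xi)=b/2-\kappa\xi^2$ does not depend on $\varsigma$. Choose $\varsigma=1/h(\xi)-a/\xi$, so that $\xi+h(\xi)h'(\xi)=0$.

Let $\theta$ be large. Since $\varsigma\to0$, we have $|h''|\le1$. Also $\sqrt{2b}\le\xi/4$, so $h(0)>0>h(\sqrt{2b})$. Hence $h$ has a zero in $[0,\sqrt{2b}]$, and $\bar f^2\le2b+1\le\theta^2$.

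At the origin, $\|F_0\|=R$ and $1+\gamma_0=a^2$. The first step therefore minimizes

$$
a^2u^2+(b-au)^2+a^2v^2+(R^2-b^2)(v-1)^2 .
$$

Its first coordinate is $\xi$, and the terms in $v$ sum to at most $a^2$. Thus

$$
\|F(s_0)\|^2\le\xi^2+h(\xi)^2+a^2\le\xi^4=(1-\eta)R^2 .
$$

The predicted decrease is at most $R^2/2$, so the step is accepted. The problem is separable and $\partial_uf$ vanishes at $u=\xi$, so no later step changes $u$. Consequently $r_\infty\ge|h(\xi)|=(\kappa-o(1))\xi^2$. ∎

## 4 A Lower Bound for All Algorithms

From now on, an *algorithm* is any measurable rule, possibly randomized, that selects evaluation points from the previous answers. An evaluation returns $F(x)$ and $J(x)$. The proof below is unchanged if it returns all derivatives of $F$ at $x$.

The algorithm knows $L$, $\epsilon$ and a bound $r\ge\bar f$. It *succeeds* when it evaluates a point with

$$
\|F(x)\|<(1+\epsilon)r. \tag{8}
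$$

Attaining a ratio below $1+\epsilon$ implies (8). We now write $\theta=Lr$, also in (3). Replacing $G$ by $\kappa G(\cdot/\kappa)$ multiplies residuals by $\kappa$ and divides $L$ by $\kappa$. It preserves the bounds on $J$ and $\nabla^2f$. Hence $L$ and $r$ matter only through $\theta$.

Throughout this section $K>1$. Equivalently, $\theta>\theta_\epsilon$, where $\theta_\epsilon>1$ solves $\alpha(\theta_\epsilon)=1+\epsilon$. Set

$$
c:=(1+\epsilon)\theta,\qquad \ell_*:=\frac{\theta_\epsilon}{\theta}\in\left]\tfrac1c,1\right[,\qquad
\Gamma_*:=\frac{(c-1)(1+\ell_*)}{2(\ell_*c-1)}>1 . \tag{9}
$$

We will need two standard bounds. If $v$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and $0\le\phi\le\pi/2$, then

$$
\frac{\sin^{n-1}\phi}{2n}\le\mathbb P\big(\angle(v,e_1)\le\phi\big)\le\frac{\sin^{n-1}\phi}{2}. \tag{10}
$$

Indeed, the cap has area $\sin^{n-1}\phi\int(1-\|w\|^2\sin^2\phi)^{-1/2}dw$, with the integral over the unit ball of $\mathbb R^{n-1}$. This integral is at most the area of a hemisphere. It is at least the volume of that ball, which is at least $1/(2n)$ times the area of the sphere.

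The construction starts from $G(x)=c-\|x\|^2/(2c)$, for which $\|F\|\ge c$ everywhere. We lower $G$ inside a cone, which creates a valley leading to the minimizer. We then wind the valley around the origin along a random spiral.

Several ingredients have precedents. Hidden descent paths appear in [16, 17], and logarithmically slow rotations in [18]. The coupling with a simpler oracle is standard; see, for example, [9]. Our task is to combine them while losing nothing in $L$ and creating no second stationary point.

Write $u=(a,u_\perp)\in\mathbb R\times\mathbb R^{n-1}$ and $b=\|u_\perp\|$. Put $A=1+1/c$ and $B=1-1/c$. For $\phi\in\,]0,\pi/2[$, define

$$
\mathcal C_\phi:=\{u: a\sin\phi\ge b\cos\phi\},\qquad
\ell(\phi):=\frac1c+\frac{AB\sin^2\phi}{A+B\cos^2\phi}.
$$

The function $\ell(\phi)$ increases from $1/c$ to $1$. Solving for $\sin^2\phi$ shows that

$$
\ell(\phi)=\ell_*\iff\sin^2\phi=1/\Gamma_* . \tag{11}
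$$

**Lemma 4.1.** *Let $1/c<\ell<\ell(\phi)$ and $\ell_0=\ell-1/c$. There is a nonnegative $C^1$ function $\Omega$ on $\mathbb R^n$, smooth away from $0$ and positively homogeneous of degree two, with the following properties.*

*(a) It depends only on $(a,b)$, is nonincreasing in $b$, and vanishes outside $\mathcal C_\phi$.*

*(b) One has $-AI\preceq\nabla^2\Omega\preceq BI$ away from $0$.*

*(c) Near each point of the positive $a$-axis, $\Omega=\frac12(\ell_0a^2-Ab^2)$.*

**Proof.** Put $\psi=a\sin\phi-b\cos\phi$ and $\ell_1=\ell(\phi)-1/c\le B$. Define

$$
\Omega_0(a,b)=\begin{cases}
0,&\psi\le0,\\
\frac B2\psi^2,&0\le B\psi\cos\phi\le Ab,\\
\frac12(\ell_1a^2-Ab^2),&Ab\le B\psi\cos\phi .
\end{cases}
$$

On the interface $Ab=B\psi\cos\phi$ one has $\ell_1a=B\psi\sin\phi$. So the gradients of the last two formulas agree there, and their values agree by Euler's identity. Thus $\Omega_0$ is $C^1$, nonnegative, and satisfies (a).

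On the middle piece, the Hessian with respect to $u$ has eigenvalues $B$, $0$ and, if $n\ge3$, $-B\psi\cos\phi/b\in[-A,0]$. On the last piece its eigenvalues are $\ell_1$ and $-A$. Hence $\nabla\Omega_0$ is Lipschitz and (b) holds almost everywhere.

Choose a smooth probability density $\chi$, compactly supported in $]0,1[$, with $\int t^2\chi(t)\,dt=\ell_0/\ell_1$. Set

$$
\Omega(u)=\int\Omega_0(ta,b)\chi(t)\,dt .
$$

This is an average of compositions of $\Omega_0$ with linear contractions. It inherits homogeneity, (a) and (b), and it satisfies (c). For $a,b>0$,

$$
\Omega=\frac{b^3}{a}\int\Omega_0(t,1)\,\chi(tb/a)\,dt,
$$

which is smooth. Near any nonzero point with $a\le0$, the function vanishes. ∎

We will use the fact that a nonnegative function $V$ with Lipschitz gradient satisfies

$$
\nabla^2V\preceq MI\ \text{ almost everywhere}\quad\Longrightarrow\quad\|\nabla V\|^2\le2MV. \tag{12}
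$$

This follows by evaluating $V$ after a gradient step of size $1/M$.

Next we shift the cone so that the origin lies inside it, and we cut off very small and very large values. Fix a smooth nondecreasing function $S$ that equals $0$ on $]-\infty,0]$ and $1$ on $[1,\infty[$. Given $\zeta>0$, choose $\omega>0$ so large that

$$
\pi\|S'\|_\infty/\omega\le\zeta,\qquad(\pi\|S''\|_\infty+\pi^2\|S'\|_\infty^2)/\omega^2\le\zeta. \tag{13}
$$

For a shift $0<h\le1/(4c)$, define $\sigma_1$ and $\sigma_2$ on $[0,\infty[$ by $\sigma_i(0)=0$ and

$$
\sigma_1'(t)=S\left(1+\frac1\omega\ln\frac{2t}{\ell_0h^2}\right),\qquad
\sigma_2'(t)=1-S\left(\frac1\omega\ln\frac tc\right).
$$

Both satisfy $0\le\sigma_i'\le1$ and $t|\sigma_i''(t)|\le\zeta$. The function $\sigma_1$ vanishes near $0$ and has slope $1$ for $t\ge\ell_0h^2/2$. The function $\sigma_2$ is the identity on $[0,c]$ and is constant for $t\ge ce^\omega$. Define the smooth functions

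$$
W(u):=\frac{\|u\|^2}{2c}+\sigma_1\big(\Omega(u+he_1)\big),\qquad
\hat f(u):=\tfrac12\|u\|^2+\tfrac12\big(c-\sigma_2(W(u))\big)^2 .
$$

Lemma 4.1 and (12) give $\Omega(u)\le\frac B2\|u\|^2$ and $\|\nabla\Omega\|^2\le2B\Omega$. Since $1/c+B=1$ and $1/c-A=-1$, it follows that

$$
0\le W(u)\le\tfrac12(\|u\|+h)^2,\qquad\|\nabla W(u)\|\le\|u\|+h,\qquad\|\nabla^2W(u)\|\le1+2\zeta. \tag{14}
$$

**Lemma 4.2.** *The function $\hat f$ has exactly one stationary point, and its Hessian there is positive definite. Moreover, $2\min\hat f\le(2\ell c-1)/\ell^2$.*

**Proof.** Suppose first that $W(u)\ge c$. Then $\|u\|\ge1$ by (14). Euler's identity for $\Omega$ gives

$$
u^\top\nabla W(u)\ge\|u\|^2/c-h(\|u\|+h)>0 .
$$

Since $c-\sigma_2(W)\le0$ and $\sigma_2'\ge0$, we get $u^\top\nabla\hat f(u)\ge\|u\|^2>0$.

Now suppose that $W(u)<c$. Then

$$
\nabla\hat f(u)=\frac Wc\,u-(c-W)\,\sigma_1'\,\nabla\Omega(u+he_1). \tag{15}
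$$

If $u_\perp\ne0$, then $W>0$, and Lemma 4.1(a) gives $(0,u_\perp)^\top\nabla\hat f\ge Wb^2/c>0$. Thus every stationary point lies on the axis, where the gradient is parallel to $e_1$.

At $u=ae_1$ with $a<0$, (15) gives $\partial_a\hat f<0$. For $a\ge0$ we have $\sigma_1'=1$, and

$$
\partial_a\hat f=(a+h)\left[\frac a{a+h}\,\frac Wc-\ell_0(c-W)\right].
$$

Along this half-axis $W$ has positive derivative and tends to infinity. The bracket therefore has positive derivative. It is negative at $a=0$ and positive when $W$ reaches $c$, so it has exactly one zero.

At that zero the Hessian is block diagonal by symmetry. Its axial entry is positive. By (15) and Lemma 4.1(c), its other eigenvalues equal $W/c+(c-W)A>0$.

Finally, for $a\ge0$,

$$
W(ae_1)\ge\frac{a^2}{2c}+\frac{\ell_0}2\big((a+h)^2-h^2\big)\ge\frac\ell2a^2 .
$$

Also $W(0)\le\ell_0h^2/2<c\ell_0/\ell=c-1/\ell$. So $W(ae_1)=c-1/\ell$ for some $a>0$. At that point,

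$$
2\hat f=a^2+\frac1{\ell^2}\le\frac2\ell\left(c-\frac1\ell\right)+\frac1{\ell^2}=\frac{2\ell c-1}{\ell^2}.\qquad∎
$$

We now wind the valley. Take radii $R_i=R_0e^{i\omega}$, $0\le i\le N$, with $R_0>h$. Let $Q_0,\dots,Q_N$ be independent Haar distributed matrices in $SO(n)$. Almost surely, $Q_iQ_{i-1}^\top$ has a unique skew-symmetric logarithm $Z_i$ with $\|Z_i\|<\pi$. Define

$$
Q(t)=\exp\left(S\Big(\frac{t-\ln R_{i-1}}\omega\Big)Z_i\right)Q_{i-1}\qquad(\ln R_{i-1}\le t\le\ln R_i),
$$

and extend $Q$ by $Q_0$ on the left and by $Q_N$ on the right. This path is smooth, and $\|Q'\|,\|Q''\|\le\zeta$ by (13).

For each fixed $t$, the matrix $Q(t)$ is Haar distributed. Indeed, multiplying every $Q_i$ on the right by one fixed rotation preserves their joint law and leaves the $Z_i$ unchanged. Set

$$
\Phi(x):=Q(\ln\|x\|)\,x,\quad\Phi(0):=0,\qquad G(x):=c-\sigma_2\big(W(\Phi(x))\big). \tag{16}
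$$

**Lemma 4.3.** *The function $G$ in (16) is smooth, and its gradient is Lipschitz with constant*

$$
L_\zeta:=(1+2\zeta)M,\qquad\text{where}\quad M:=(1+\zeta)^2(1+2\zeta)+8\zeta .
$$

*Both $|G|$ and $\|\nabla G\|$ are bounded in terms of $c$, $\zeta$ and $\omega$ alone. The conclusions of Lemma 4.2 hold for the corresponding objective $f$.*

**Proof.** The map $\Phi$ preserves norms, is linear near $0$, and has the smooth inverse $u\mapsto Q(\ln\|u\|)^\top u$. Thus $f=\hat f\circ\Phi$ with $\Phi$ a diffeomorphism, which proves the last claim.

Let $v$ be a unit vector. The first and second derivatives of $\ln\|x\|$ along $v$ are bounded by $1/\|x\|$ and $1/\|x\|^2$. Hence

$$
\|\Phi'(x)\|\le1+\zeta,\qquad\|\Phi''(x)[v,v]\|\le4\zeta/\|x\| .
$$

For $\|x\|<R_0$ we have $\Phi''=0$. For $\|x\|\ge R_0$, (14) gives $\|\nabla W(\Phi(x))\|\le2\|x\|$. By the chain rule, $V=W\circ\Phi$ satisfies $\|\nabla^2V\|\le M$ everywhere.

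Now (12) gives $\|\nabla V\|^2\le2MV$. Therefore

$$
\|\nabla^2G\|\le M+2MV|\sigma_2''(V)|\le L_\zeta .
$$

Since $\sigma_2'$ vanishes beyond $ce^\omega$, we also have $|G|\le ce^\omega$ and $\|\nabla G\|^2\le2Mce^\omega$. ∎

**Theorem 4.1.** *Let $L,r,\epsilon>0$ and $\theta=Lr$ satisfy $1+\epsilon<\alpha(\theta)$, and let $1<\Gamma<\Gamma_*$. There are constants $\kappa_J$ and $\nu$, depending only on $\theta$, $\epsilon$ and $\Gamma$, with the following property. For every $n\ge2$, every $N\ge1$ and every algorithm, there is a $C^\infty$ function $G:\mathbb R^n\to\mathbb R$ such that:*

*(a) Assumptions 2.1 and 2.2 hold, $\nabla f$ is $\nu$-Lipschitz, and $\bar f\le r$;*

*(b) $f$ has exactly one stationary point, and its Hessian there is positive definite;*

*(c) the algorithm meets (8) within $N$ evaluations with probability at most $\frac N2\,\Gamma^{-(n-1)/2}$.*

**Proof.** *Parameters.* Choose $0<\phi<\phi'<\pi/2$ with $1/\Gamma_*<\sin^2\phi$ and $\sin^2\phi'=1/\Gamma$. By (11) we can choose $\ell\in\,]\ell_*,\ell(\phi)[$.

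The expression $(2\ell c-1)/\ell^2$ is strictly decreasing for $\ell>1/c$. At $\ell_*$ it equals $\theta^2$, because $2\ell_*c-1=\theta_\epsilon^2$. Hence

$$
\theta':=\sqrt{2\ell c-1}\,/\ell<\theta .
$$

Choose $\zeta>0$ with $L_\zeta\theta'\le\theta$, and then $\omega$ as in (13). Choose $R_N>0$ with $c-2R_N^2\ge(1+\epsilon)\theta'$. These choices do not depend on $n$ or $N$. Finally, set $R_0=R_Ne^{-N\omega}$ and $h=\min\{1/(4c),\,R_0\sin(\phi'-\phi)\}$.

Rescale (16) by the factor $\kappa=r/\theta'$. Lemma 4.3 gives (a) and (b), where the bound $\nu$ comes from $\nabla^2f=I+\nabla G\nabla G^\top+G\nabla^2G$. We prove (c) before rescaling, where success means $\|F(x)\|<(1+\epsilon)\theta'$.

*Where success is possible.* If $\|x\|\le R_N$, then (14) gives $G(x)\ge c-2R_N^2$, so $x$ is not a success.

Call $x$ a *hit* if $\Phi(x)+he_1\in\mathcal C_\phi$. The hits form a closed set. Outside it, $G$ coincides with the deterministic function

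$$
G_0(x)=c-\sigma_2\big(\|x\|^2/(2c)\big).
$$

The residual of $G_0$ is at least $c$ everywhere. This is clear if $\|x\|^2\ge2c^2$, and otherwise the squared residual is $c^2+\|x\|^4/(4c^2)$. Thus every success is a hit with $\|x\|>R_N$.

If $x$ is a hit and $\|x\|\ge R_0$, then

$$
\angle(\Phi(x),e_1)\le\phi+\arcsin(h/R_0)\le\phi'. \tag{17}
$$

*The coupling.* Run the algorithm against a modified oracle. At the $k$-th evaluation point $x^k$, $1\le k\le N$, this oracle answers according to $G$ if $\|x^k\|<R_k$, and according to $G_0$ otherwise.

On the ball of radius $R_k$, the function $G$ depends only on $Q_0,\dots,Q_k$. By induction, $x^k$ depends only on the algorithm's random seed and on $Q_0,\dots,Q_{k-1}$.

Let $E_k$ be the event that $\|x^k\|\ge R_k$ and $x^k$ is a hit. For $t\ge\ln R_k$, the matrix $Q(t)$ depends only on $Q_k,\dots,Q_N$. Condition on the seed and on $Q_0,\dots,Q_{k-1}$. If $\|x^k\|\ge R_k$, the direction of $\Phi(x^k)$ is then uniform. By (17) and (10),

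$$
\mathbb P(E_k)\le\tfrac12\Gamma^{-(n-1)/2}.
$$

If no $E_k$ occurs, every modified answer is the true answer. The true run then coincides with the modified run, and it contains no success. The union bound gives (c) on average over $Q_0,\dots,Q_N$, and hence for some realization. ∎

These problems satisfy the error bound of [1, Assumption 4.3] globally with constant $1$, since $\|F(x)-F(z)\|\ge\|x-z\|$. Their stationary value is unique, and $\kappa_J$ and $\nu$ do not grow with $n$. The complexity theorem of [1] therefore applies to them with a bound independent of $n$. Theorem 4.1, with $r\ge1$, shows that the gradient test cannot be removed from (2) when $1+\epsilon<\alpha(\theta)$, whichever algorithm is used.

## 5 Evaluation Complexity

Consider all problems (1) on $\mathbb R^n$, with any number of observations, that satisfy Assumption 2.1 and $\bar f\le r$. Let $N_n(\theta,\epsilon)$ be the least $N$ for which some algorithm meets (8) within $N$ evaluations, with probability at least $1/2$, on each of them.

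**Theorem 5.1.** *Let $n\ge2$ and $\theta,\epsilon>0$, and let $K$ be as in (3).*

*(i) If $K<1$, then*

$$
N_n(\theta,\epsilon)\le2+\frac{1+(1+\epsilon)\theta}{(1+\epsilon)^2-\alpha(\theta)^2}.
$$

*(ii) If $K\ge1$, then*

$$
\max\{K^{3/8},K/24\}^{(n-1)/2}\le N_n(\theta,\epsilon)\le36\,n^{5/2}(\theta/\epsilon)^{3/2}K^{(n-1)/2}.
$$

**Proof.** Scale so that $L=1$ and $r=\theta$, and put $c=(1+\epsilon)\theta$.

*Upper bounds.* Use exact LM steps with the constant damping $\gamma_j=c$, and accept every step. By Lemma 2.2, $2m_j(s_j)<c^2$ implies $\|F_{j+1}\|<c$. By Proposition 3.1, a run with $\Psi\le c_0^2<c^2$ on $[0,\|x_0-z\|^2]$ succeeds within

$$
2+\frac{(1+c)\|x_0-z\|^2}{c^2-c_0^2} \tag{18}
$$

evaluations. By Lemma 3.1, we may take $x_0=0$ and $c_0=\alpha(\theta)\theta$. This proves (i).

Now let $K\ge1$, so that $\theta>1$ and $\theta\ge2\epsilon$. We have

$$
\Psi(t)\le\Psi_1(t):=(q-1+t/2)^2+\theta^2-(q-1)^2 .
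$$

Since $|q-1|\le\theta$, the function $\sqrt{\Psi_1}$ is convex and $\frac12$-Lipschitz. It equals $\theta$ at $t=0$. At $t=d_1^2:=\theta^2-q^2\ge d^2$, it equals $q+d_1^2/2\le\theta+K\epsilon\theta$.

Choose $\phi\in\,]0,\pi/2[$ and $w>0$ with $\sin^2\phi=(1-1/n)/K$ and $w^2=\epsilon\theta/n$. Then

$$
\sqrt{\Psi_1(t)}\le\theta+K\epsilon\theta\sin^2\phi+\frac{w^2}2=c-\frac{\epsilon\theta}{2n}=:c_0
\qquad\text{for }0\le t\le d_1^2\sin^2\phi+w^2 .
$$

Draw $x_0=tv$, with $t$ uniform on $[0,\theta]$ and $v$ independent and uniform on the unit sphere. Suppose that $|t-z^\top v|\le w$ and $\angle(v,z)\le\phi$; the angle condition is omitted if $z=0$. Then

$$
\|x_0-z\|^2\le d^2\sin^2\phi+w^2\le2\theta^2 .
$$

By (10), this event has probability at least

$$
\frac w\theta\,\frac{\sin^{n-1}\phi}{2n}\ge p_0:=\frac1{4n}\sqrt{\frac\epsilon{n\theta}}\;K^{-(n-1)/2}.
$$

On this event, (18) is at most $2+8n\theta/\epsilon\le9n\theta/\epsilon$. Perform $\lfloor1/p_0\rfloor$ independent runs of that length. They all fail with probability at most $e^{-(1-p_0)}<1/2$. This proves the upper bound in (ii).

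*The base $K^{3/8}$.* The case $K=1$ is trivial. For $K>1$, Theorem 4.1 with $\Gamma\uparrow\Gamma_*$ gives $N_n\ge\Gamma_*^{(n-1)/2}$.

Fix $\epsilon$ and vary $\theta\ge\theta_\epsilon$. Both $\Gamma_*$ and $K=(\theta-1)^2/(2\epsilon\theta)$ equal $1$ at $\theta_\epsilon$. The product $\ell_*c$ is constant, and $c\le(1+\theta^2)/2$. Therefore

$$
\frac{d\ln\Gamma_*}{d\ln\theta}=\frac c{c-1}-\frac{\ell_*}{1+\ell_*}
\ge\frac{c+1}{2(c-1)}\ge\frac{\theta^2+3}{2(\theta^2-1)}
\ge\frac38\,\frac{\theta+1}{\theta-1}=\frac38\,\frac{d\ln K}{d\ln\theta}.
$$

Hence $\Gamma_*\ge K^{3/8}$.

*The base $K/24$.* We may assume $K>24$. If $\epsilon\ge1/3$, then $\theta_\epsilon\le2(1+\epsilon)\le8\epsilon$ and $\theta\ge2\epsilon K$. Thus $\Gamma_*\ge1/(2\ell_*)\ge K/8$, which suffices.

For $\epsilon<1/3$ we hide a well in a plateau, as in [11, 12, 13]. Put $B=1-1/c$ and $R^2=c^2B/3$. Let $G_0(x)=\sqrt{c^2-\|x\|^2}$ for $\|x\|\le R$, and continue it by its tangent line as a function of $\|x\|$. Its residual is at least $c$ everywhere. Its gradient is Lipschitz with constant

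$$
\frac{c^2}{(c^2-R^2)^{3/2}}=\frac{1-B}{(1-B/3)^{3/2}}\le\frac{1-B}{1-B/2}\le1-\frac B2 .
$$

Set $\Lambda^2=16\epsilon\theta/B$. Let $k(t)=\Lambda^2/4-t^2/2$ for $0\le t\le\Lambda/2$, and $k(t)=\frac12\max\{\Lambda-t,0\}^2$ otherwise. The function $k(\|x\|)$ has a $1$-Lipschitz gradient. Draw $u$ uniformly from the sphere of radius $R$, and set

$$
G(x)=G_0(x)-\tfrac B2\,k(\|x-u\|).
$$

Assumption 2.1 holds with $L=1$. The well has depth $\Delta=2\epsilon\theta\le c/2$, and $G_0(u)\ge\frac45c$. Hence

$$
\|F(u)\|^2=c^2-\Delta\big(2G_0(u)-\Delta\big)\le c^2-c\Delta=2c\theta-c^2\le\theta^2 .
$$

Moreover, $R^2/\Lambda^2=(c-1)^2/(48\epsilon\theta)\ge K/24>1$. By (10), a fixed point lies within distance $\Lambda$ of $u$ with probability at most $\frac12(K/24)^{-(n-1)/2}$. The algorithm can succeed on $G$ only if its run on $G_0$ evaluates such a point. A union bound completes the proof. ∎

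## 6 Conclusions

For data assimilation problems with a Lipschitz Jacobian, $\alpha(L\bar f)$ is the exact boundary between approximation ratios whose cost is independent of the dimension and those whose cost is exponential in it. The algorithm of [1], started at the background with $\mu_{\min}\ge L^2$, reaches this boundary with any of its three steps. Uniqueness of the stationary point does not move the boundary.

Two questions remain open. Theorem 5.1 determines the base of the exponential only up to a constant factor. Also, the hard problems of Section 4 have no uniform bound on their third derivatives, so the ratio may be improvable for more regular observation operators, such as quadratic ones.
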